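# Finite-size chaos at the Hopf bifurcation of Markovian Wilson–Cowan networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment equations of a finite neuronal network can be chaotic even when its mean-field limit is planar, and it has been asked whether the underlying Markov chain shows any such behavior. We study the two-population Wilson–Cowan chain of size $N$, with inputs within $O(N^{-1/2})$ of a supercritical Hopf point. We compare two trials that start within $O(N^{3/4})$ neurons of the equilibrium and are thinned from the same Poisson noise. Their behavior is governed by the Lyapunov exponent $\lambda$ of the noisy normal form and by an explicit index $\beta$, both assumed nonzero. When $\lambda>0$, differences of between $N^{1/2}$ and $N^{3/4}$ neurons grow exponentially. Well-separated trials then have a correlation dimension $D\in(0,2)$, and they merge after a time of exact order $N^{1/2+D/4+\max(\beta,0)/2}$. If also $\beta>0$, one additional spike is amplified to the full size of the fluctuations with a probability that does not vanish as $N\to\infty$. We also determine the merging time when $\lambda<0$, and we exhibit logistic excitatory–inhibitory networks realizing every $D\in(0,2)$ with either sign of $\beta$.

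## Introduction

Populations of noisy neurons are commonly described by the rate equations of Wilson and Cowan [25]. These equations are exact only for infinitely many neurons. To account for the finite size of a cortical column, one can model the numbers of active neurons as a Markov chain and derive corrected equations for its first moments [6, 7].

Touboul and Ermentrout [23] analyzed these corrected equations. For an excitatory–inhibitory network with a Hopf bifurcation, they numerically found a chaotic attractor at large network sizes, which the planar mean-field system cannot have. They also found that other solutions of the moment equations are artifacts of the truncation. They left open whether the Markov chain itself has low-dimensional chaotic behavior near a Hopf bifurcation.

For a random system, a natural test of chaos is to repeat a trial with the same noise and a different initial state. This is how chaos is defined for binary networks [24], and it is closely related to asking whether a network amplifies one extra spike [19]. Merging under common noise has been studied for simple reaction networks in [13], with a different representation of the noise.

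Two lines of work come close to our problem. The first concerns a single trajectory at a Hopf point, whose fluctuations have size $N^{-1/4}$ and evolve on the time scale $N^{1/2}$ [1, 10]. It does not address pairs of trials. The second concerns the Hopf normal form with additive white noise. Following [12, 18], Chemnitz and Engel [8] and Baxendale [2] proved that its Lyapunov exponent is positive for strong shear, and its SRB measures are studied in [17]. These results do not transfer directly to the network. Trajectories of the diffusion never merge, whereas trials of the network do. Moreover, the diffusion gives the wrong description of two trials that differ by fewer than $\sqrt N$ neurons.

We follow the difference between two trials through all scales, from one neuron to the $N^{3/4}$ neurons of a typical fluctuation. The setting is that of two populations in the critical window of a supercritical Hopf point, started near the equilibrium and driven by common Poisson noise through thinning.

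Above $\sqrt N$ neurons, the difference has Lyapunov exponent $\lambda/\sqrt N$ (Theorem 1). Below $\sqrt N$ neurons, its fate is decided by an index $\beta$ that the normal form does not determine. When $\lambda>0$ and $\beta\ne0$, well-separated trials merge after a time of order
$$N^{\frac12+\frac D4+\frac12\max(\beta,0)},$$
where $D\in(0,2)$ is the correlation dimension measured across trials (Theorem 2). When $\lambda$ and $\beta$ are both positive, a single spike suffices to separate two trials (Theorem 3). All of this occurs in homogeneous logistic networks whose mean-field equilibrium is asymptotically stable (Theorem 4).

Several ideas are borrowed. Controlling two nearby trajectories with eigenfunctions of the moment Lyapunov exponent is due to Baxendale and Stroock [4]; see [3] for these exponents on non-compact spaces. The role of the correlation dimension in discretized chaos is known from studies of round-off [14, 22]. Our microscopic mechanism extends the one behind the transience of the simple harmonic urn [9]. The averaging uses perturbed test functions [21].

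The first section introduces the model and the three exponents. The second develops estimates for two trials in each range of scales. The third proves the main results, and the fourth treats an explicit network. Two technical proofs are given in the appendices.

## 1 The Markovian model near a Hopf point

### 1.1 Master equation and trials

Population $i\in\{1,2\}$ has size parameter $N_i=\gamma_iN$, with $\gamma_i>0$ fixed. It has $n_i\in\mathbb N$ active neurons and activity $\nu_i=n_i/N_i$. As in [6], the transitions are
$$n_i\to n_i+1\ \text{ at rate }N_if_i\Big(\sum_jw_{ij}\nu_j+I_i\Big),\qquad n_i\to n_i-1\ \text{ at rate }\alpha_in_i .$$
Here $\alpha_i>0$, and the $f_i$ are positive, smooth and Lipschitz. We label the four transitions by $k$. Transition $k$ has rate $Nr_k(\nu)$ and moves $\nu$ by $v_k/N$, where $v_k=\pm e_i/\gamma_i$. The mean-field limit is the Wilson–Cowan system
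$$\dot\nu_i=-\alpha_i\nu_i+f_i\Big(\sum_jw_{ij}\nu_j+I_i\Big).\tag{1}$$

The noise consists of one unit Poisson point process on $\mathbb R_+^2$ for each $k$, these processes being independent. A point $(t,x)$ triggers transition $k$ if $x\le Nr_k(\nu(t-))$. Two *trials* $n,n'$ use the same points. They therefore make a *common* jump at the smaller of their two rates, and one of them makes a *solitary* jump at the difference of the rates. We put
$$d=n'-n,\qquad |d|=|d_1|+|d_2|,\qquad \tau_N=\inf\{t:d(t)=0\}.$$
The trials are identical after $\tau_N$.

Suppose that for $I=I^*$ the system (1) has an equilibrium $\nu^*$ whose Jacobian $J$ has eigenvalues $\pm\mathrm i\omega$, with $\omega>0$. Choose $q$ and $\ell$ with $Jq=\mathrm i\omega q$, $\ell J=\mathrm i\omega\ell$ and $\ell q=1$. By the normal form theorem [16, §3.5], there is a local complex coordinate $\Phi$, smooth in $(\nu,I)$ and with $\nu$-derivative $\ell$ at $(\nu^*,I^*)$, in which (1) reads
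$$\dot\Phi=(\mu_I+\mathrm i\omega_I)\Phi-(a_I+\mathrm ib_I)|\Phi|^2\Phi+O(|\Phi|^4).\tag{2}$$
Write $a,b$ for the coefficients at $I^*$.

**Standing assumptions.** The Hopf point is supercritical, that is, $a>0$. The input is $I=I^*+N^{-1/2}\hat I$ with $\hat I$ fixed, and we set $\mu=\lim\sqrt N\mu_I$. Both trials start within $R_*N^{3/4}$ neurons of $(N_1\nu_1^*,N_2\nu_2^*)$, with $R_*$ fixed.

### 1.2 The exponents $\lambda$ and $D$

Let $\xi_k=\ell v_k$ and $\sigma^2=\frac12\sum_kr_k(\nu^*)|\xi_k|^2$. We denote by $\lambda$ the top Lyapunov exponent of
$$dZ=F(Z)\,ds+\sigma\,dW,\qquad F(z)=\mu z-(a+\mathrm ib)|z|^2z,$$
where $W$ is a standard planar Brownian motion.

A tangent vector $u$ at $z$ evolves by $\dot u=G(\zeta)u$, where
$$\zeta=z\bar u/|u|,\qquad G(\zeta)=\mu-(a+\mathrm ib)(2|\zeta|^2+\zeta^2).$$
The generator $\mathcal L_0$ of this linearized process satisfies $\mathcal L_0(|u|^{-p}h(\zeta))=|u|^{-p}H_ph(\zeta)$, where
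$$H_p=\tfrac{\sigma^2}2\Delta+\big(F(\zeta)-\mathrm i\zeta\operatorname{Im}G\big)\cdot\nabla-p\operatorname{Re}G .$$
Let $\Lambda(p)$ be the principal eigenvalue of $H_p$, constructed in Appendix B. This is the spectral definition of the moment Lyapunov exponent of order $-p$.

**Proposition 1.**

*(i) For each real $p$, the eigenvalue $\Lambda(p)$ has a smooth eigenfunction $h_p>0$. The functions $h_p$ and $1/h_p$ and all derivatives of $h_p$ grow at most polynomially.*

*(ii) $\Lambda$ is convex and analytic in $p$ and continuous in $b$. Moreover $\Lambda(0)=0$ and $\Lambda'(0)=-\lambda$.*

*(iii) $\Lambda(2)$ is positive and independent of $b$, while $\Lambda(1)\to-\infty$ as $b\to\infty$.*

*(iv) If $\mu=0$ and $|b|<\sqrt3\,a$, then $\lambda<0$.*

If $\lambda>0$, it follows that $\Lambda$ has a unique positive zero $D$, and that $D\in(0,2)$. The function $\Lambda$ is negative on $(0,D)$ and positive beyond $D$. If $\lambda\le0$ we set $D=0$.

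### 1.3 The index $\beta$

Put $\varpi_k=(\nabla r_k(\nu^*)\,q)\,\xi_k$ and $\phi_k=\arg\varpi_k$. Define
$$\beta=\frac{\sum_k|\varpi_k||\xi_k|\,(1-2\cos^2\phi_k)}{\sum_k|\varpi_k||\xi_k|\,(1+\cos^2\phi_k)}\in[-\tfrac12,1],\qquad\beta_+=\max(\beta,0).\tag{3}$$
The difference between two trials rotates at frequency $\omega$. The number $1+\beta$ is the ratio of the tangential to the radial variance produced by solitary jumps during one rotation.

## 2 Dynamics of two trials

### 2.1 The averaged generator

Set $\varepsilon=N^{-1/4}$ and use the slow time $s=\varepsilon^2t$. Put
$$z=\Phi(\nu)/\varepsilon,\qquad z'=\Phi(\nu')/\varepsilon,\qquad u=z'-z,\qquad y=|u|,\qquad\tau=\varepsilon^2\tau_N .$$
Then $y\asymp\varepsilon^3|d|$. The scales $y=\varepsilon^3$, $\varepsilon$ and $1$ correspond to $1$, $N^{1/2}$ and $N^{3/4}$ neurons.

Let $L$ be the generator of the pair in slow time. Let $\vartheta$ be the exit time from $\mathcal D=\{|z|,|z'|\le\varepsilon^{-1/10}\}$. All estimates on $L$ are understood on $\mathcal D$ and for large $N$. The positive constants $c,C$ do not depend on $N$.

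We write $\langle z\rangle=(1+|z|^2)^{1/2}$, and $\Pi$ denotes any fixed power of $\langle z\rangle+\langle z'\rangle$. A function $V(z,u)$ is *invariant* if it is unchanged when $z$ and $u$ are rotated together. For smooth $V$, let $[V](z,u)$ be the supremum of $y^j|\partial_z^i\partial_u^jV|$ over $1\le i+j\le4$ and over the neighborhood $|\tilde z-z|\le1$, $|\tilde u-u|\le y/4$. Finally, let
$$\mathcal L=\tfrac{\sigma^2}2\Delta_z+F(z)\cdot\nabla_z+\big(F(z+u)-F(z)\big)\cdot\nabla_u .$$

**Lemma 1.** *For every $m\ge2$,*
$$L\langle z\rangle^m\le\big(C_m-\tfrac{ma}2\langle z\rangle^2\big)\langle z\rangle^m,\tag{4}$$
*and likewise for $z'$. To each smooth invariant $V$ one can associate, linearly, a function $\widetilde V$ with $|\widetilde V-V|\le C(\varepsilon^2+\varepsilon^3/y)[V]$. There is a constant $K_0$ such that, for $y\ge K_0\varepsilon^3$,*
$$|LV-\mathcal LV|\le C(1+\varepsilon/y)[V],\tag{5}$$
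$$\Big|L\widetilde V-\mathcal LV-\frac\varepsilon y\mathcal BV\Big|\le C\Big(1+\frac\varepsilon y\Big)\Big(\varepsilon^{1/2}+\frac{\varepsilon^3}y\Big)[V].\tag{6}$$
*Here $\mathcal B$ is a second-order operator in $u$, invariant under rotations and dilations. On functions of $(|z|,y)$ it acts as $\frac A2\big(y^2\partial_y^2+(1+\beta)y\partial_y\big)$, with $A>0$.*

The proof is in Appendix A. In particular,
$$\mathcal B\,y^{-p}=\Gamma(p)\,y^{-p},\qquad\Gamma(p)=\tfrac A2\,p(p-\beta).$$
Thus $\mathcal B$ dominates for $y\ll\varepsilon$, and $\mathcal L$ dominates for $y\gg\varepsilon$.

**Occupation times.** For a bounded stopping time $S\le\tau\wedge\vartheta$, write
$$M(\varphi;E)=\mathbb E\int_0^S\varphi\,1_E\,ds ,$$
omitting $\varphi=1$ or the set $E$ when convenient. Dynkin's formula reads $M(LV)=\mathbb EV(S)-V(0)$. From (4) we obtain
$$M(\Pi)\le C(1+M(1)),\qquad\mathbb P(\vartheta\le\varepsilon^{-6})=O(\varepsilon^{100}),\qquad\mathbb P\Big(\sup_{s\le1\wedge\vartheta}|z|>R\Big)\le\frac CR.\tag{7}$$

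We often truncate functions, using $L(V_+)\ge1_{V>0}LV$ and $L\min(V,c)\le1_{V<c}LV$. For $y\ge K_0\varepsilon^3$ a jump changes $u$ by at most $y/4$. The two inequalities therefore persist when the truncated function is extended by a constant beyond a dyadic layer on which it is already constant.

**Weights.** Fix $\theta\in(0,\frac14)$, smaller than each of $|\beta|$ and $D$ that is nonzero. Let $P=\langle z\rangle^m$, with $m$ so large that the following two properties hold. First, whenever $\psi(y)>0$ and $|y\psi'|\le3\psi$,
$$\mathcal L(\psi P),\ \mathcal L_0(\psi P)\le(C-\langle z\rangle^2)\,\psi P\qquad(y\le1).\tag{8}$$
This is possible because the drift of $\log y$ is $O(\langle z\rangle^2)$, independently of $m$. Second, for the finitely many $p\in[-3,3]$ used in a given proof, both $y^{-p}h_p$ and $[y^{-p}h_p]$ are $O(y^{-p}P^{1/2})$.

From now on $K\geq K_0$ is a sufficiently large constant. We fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2K]$ and to $0$ on $[3K,\infty)$.

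### 2.2 Crossing a bounded range of scales

**Lemma 2.** *There is $R_0$ with the following property. Fix positive numbers $R,\kappa,\kappa_1,\kappa_2,\delta$, and consider either pair of sets:*

*(a) $\mathcal K=\{|z|\le R,\ \kappa_1\varepsilon\le y\le\kappa_2\varepsilon\}$ and $O=\{|z|<1,\ \kappa\varepsilon<y<2\kappa\varepsilon\}$;*

*(b) $\mathcal K=\{|z|\le R,\ \delta\le y\le2R\}$ and $O=\{|z|<R_0,\ \delta'<y<\delta\}$, for a suitable fixed $\delta'>0$.*

*There is a function $0\le U\le C$ with $U\ge1$ on $\mathcal K$ and $LU\ge U-C1_O$. In case (a), $U$ vanishes for $y\ge C\varepsilon$. In particular,*
$$M(\mathcal K)\le\mathbb EU(S)+CM(O).$$

*Proof.* Use the coordinates $(\zeta,x)$, where $x=\log(y/\varepsilon)$ in case (a) and $x=\log y$ in case (b). For fixed smooth $V(\zeta,x)$, Lemma 1 gives $\widetilde V\to V$ and $L\widetilde V\to\mathcal AV$ locally uniformly. Here $\mathcal A=\mathcal L_0+e^{-x}\mathcal B$ in case (a), and $\mathcal A=\mathcal L$ in case (b). For any smooth $Q$,
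$$\mathcal Ae^{-jQ}=\big(j^2\mathcal E(Q)-j\mathcal AQ\big)e^{-jQ},$$
where $\mathcal E(Q)\ge0$ is the diffusion form evaluated on $\nabla Q$.

In case (a), take $Q=|\zeta|^2+(x-\log\frac{3\kappa}2)^2$. Then $\mathcal E(Q)>0$ outside $O$.

In case (b), choose $\zeta_0>0$ with $3a\zeta_0^2>\mu+2\sigma^2$, and put $R_0=\zeta_0+1$. Take $Q=|\zeta-\zeta_0|^2+\varphi(x)$, where $\varphi\to+\infty$ at both ends and $\varphi'=1$ on $[\log\delta,\infty)$. The form $\mathcal E(Q)$ vanishes only at $\zeta=\zeta_0$. There, for $y\ge\delta$,
$$\mathcal AQ=2\sigma^2+\mu-a(3\zeta_0^2+3\zeta_0y+y^2)<0 .$$

Let $Q_0=\max_{\mathcal K}Q$. In case (b), take $\delta'$ smaller than the minimum of $y$ on $\{Q\le Q_0+2\}$. By compactness, for large $j$ the function $V=e^{-jQ}$ satisfies $\mathcal AV\ge2V$ on $\{Q\le Q_0+2\}\setminus O$. Take for $U$ a large multiple of $(\widetilde V-e^{-j(Q_0+1)})_+$, extended by zero outside $\{Q\le Q_0+2\}$. ∎

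### 2.3 Differences of fewer than $\sqrt N$ neurons

In the range $K\varepsilon^3\le y\le\varepsilon/K$, Lemma 1 and (8) give
$$L\widetilde{y^{-p}}=\frac\varepsilon y\,y^{-p}\Big(\Gamma(p)+O\big(\varepsilon^{1/2}+\varepsilon^3/y+\langle z\rangle^2y/\varepsilon\big)\Big),\qquad L\widetilde{y^{-p}P}\le\frac\varepsilon y\,y^{-p}P\,\big(\Gamma(p)+C/K\big).\tag{9}$$

If $\beta<0$, then $\Gamma(-\theta)<0$. The function $X=\big((y/\varepsilon)^\theta P\big)^\sim$ therefore satisfies, in this range,
$$X\asymp(y/\varepsilon)^\theta P,\qquad LX\le-c.\tag{10}$$

If $\beta>0$, put
$$X^\pm=\Big((\varepsilon/y)^\beta\big[1\pm\big((y/\varepsilon)^\theta P-(\varepsilon^3/y)^\theta\big)\big]\Big)^\sim .$$
We have $\Gamma(\beta-\theta)<0=\Gamma(\beta)<\Gamma(\beta+\theta)$. Since $\varepsilon^{1/2}\le(y/\varepsilon)^{1/2}+(\varepsilon^3/y)^{1/2}$, the $O$-term in (9) is negligible, for large $K$, compared with $(y/\varepsilon)^\theta P+(\varepsilon^3/y)^\theta$. Hence, in the same range,
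$$\pm LX^\pm\le-c,\qquad\tfrac12\le\Big(\frac y\varepsilon\Big)^\beta X^+\le2+2\Big(\frac y\varepsilon\Big)^\theta P,\qquad\tfrac12-2\Big(\frac y\varepsilon\Big)^\theta P\le\Big(\frac y\varepsilon\Big)^\beta X^-\le2.\tag{11}$$

Fix an integer $j_0\geq1$ such that $|d|\ge j_0$ implies $y\ge K\varepsilon^3$.

**Lemma 3.** *Let $\beta\ne0$. For all fixed $j,R,\kappa$,*
$$M(|d|\le j)\le C\varepsilon^2,\qquad M(|z|\le R,\ y\le\kappa\varepsilon)\le C\varepsilon^{-2\beta_+}.$$

*Proof.* Common jumps preserve $d$. Solitary inactivations reduce $|d|$ by one, at total slow rate $\varepsilon^{-2}\sum_i\alpha_i|d_i|$. Solitary activations have total rate at most $C\varepsilon^{-2}|d|$. So, for a small constant $c_0$, we have $Lc_0^{|d|}\ge\varepsilon^{-2}c_0^{|d|}$ whenever $d\ne0$. Dynkin's formula gives the first bound.

For the second, let $U=(X^--C_1)_+$ if $\beta>0$, and $U=(c_1-X)_+$ if $\beta<0$. Choose the constants so that $U=0$ for $\varepsilon/(2K)\le y\le\varepsilon/K$. Set $U=0$ for larger $y$, and also for $|d|\le j_0$. Then $0\le U\le C\varepsilon^{-2\beta_+}$. Only solitary jumps cross the lower cutoff, so
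$$LU\ge c\,1_{U>0}-C\varepsilon^{-2-2\beta_+}1_{|d|=j_0+1}.$$
With the first bound, this gives $M(U>0)\le C\varepsilon^{-2\beta_+}$.

We may assume $R\ge1$. By (10) and (11), the set $\{U>0\}\cup\{|d|\le j_0\}$ contains $\{|z|\le R,\ y\le\kappa_1\varepsilon\}$ for small $\kappa_1$. Lemma 2(a) extends the bound to $y\le\kappa\varepsilon$. ∎

### 2.4 Differences of between $\sqrt N$ and $N^{3/4}$ neurons

Let $V=y^{-p}g(\zeta)$, where $g$ is a linear combination of $h_p$ and $P$. For $\varepsilon\le y\le1$ we have $(\mathcal L-\mathcal L_0)V=O(y\langle z\rangle[V])$ and $\varepsilon^{1/2}\le y+\varepsilon/y$. Lemma 1 therefore gives
$$\widetilde V=y^{-p}\big(g+O(\varepsilon^2P)\big),\qquad L\widetilde V=y^{-p}\Big(H_pg+O\big((y+\varepsilon/y)\langle z\rangle P\big)\Big).\tag{12}$$
If $\Lambda(p)\ne0$, put $g_p=P-C_ph_p/\Lambda(p)$. By (8), for large $C_p$,
$$H_pg_p\le-\tfrac12\langle z\rangle^2P.\tag{13}$$
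We have $|g_p|\le CP$ everywhere, and $g_p\ge P/2$ outside a compact set. If $\Lambda(p)<0$, then $g_p\ge P$ everywhere.

**Lemma 4.** *Let $\lambda>0$, and fix $R$ and $\kappa$. There are $\delta_0>0$ and $R'$ such that, uniformly for $\varepsilon\le\delta\le\delta_0^2$,*
$$M\big((\delta/y)^{D+\theta};\,|z|\le R,\ y\ge\delta/\delta_0\big)+\mathbb P(y(S)\le\kappa\delta)\le C\min\Big(1,\frac\delta{y(0)}\Big)^D+C\delta^D(1+M(1)),\tag{14}$$
$$M(|z|\le R,\ \delta/\delta_0\le y\le\delta_0)\le C\delta^{-D}\Big(\mathbb P(S<\tau)+M(|z|\le R',\ y\le4K\delta)\Big).\tag{15}$$

*Proof.* Put $\iota=y^\theta+(\delta/y)^\theta$ and
$$V^\pm=\Big(y^{-D}\big[h_D\pm y^\theta g_{D-\theta}\pm(\delta/y)^\theta g_{D+\theta}\big]\Big)^\sim .$$
On $K\delta\le y\le1/K$ we have $\iota\le2K^{-\theta}$ and $y+\varepsilon/y\le K^{\theta-1}\iota$. Since $H_Dh_D=0$, equations (12) and (13) give, for large $K$,
$$\pm LV^\pm\le-c\,y^{-D}\iota P,\qquad c\,\iota P\le y^DV^+\le CP,\qquad h_D-C\iota P\le y^DV^-\le CP^{1/2}-c\,\iota P.\tag{16}$$
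For $y\ge1/K$ we have $0\le V^+\le C\Pi$ and $|LV^+|\le C\Pi$.

*Proof of (14).* Let $W=\min(V^+,c_1\delta^{-D})$. Choose $c_1$ so small that $W$ is constant on $K\delta\le y\le2K\delta$, and extend $W$ by this constant to smaller $y$. Then $LW\le0$ for $y\le1/K$, and $LW\le C\Pi$ beyond.

If $\delta_0$ is small, then $V^+<c_1\delta^{-D}$ on $\{|z|\le R,\ \delta/\delta_0\le y\le1/K\}$. On that set, $LW\le-c\delta^{-D}(\delta/y)^{D+\theta}$. Moreover, $W\ge c\delta^{-D}$ for $y\le\kappa\delta$, and $W(0)\le C+C\max(\delta,y(0))^{-D}$. Dynkin's formula now gives (14), because the region $y\ge1/K$ contributes at most $C\delta^DM(1)$ to its left side.

*Proof of (15).* By (16), $V^-\le Cy^{-D}/\iota$. Thus $V^-\le C\delta^{-D}$ throughout the range, and $V^-\le C$ for $y\ge1/(2K)$. For large $C_1$ and $C_2$, the function
$$U=\big(V^--C_1-C_2\delta^{-D}\chi(y/\delta)\big)_+$$
therefore vanishes on a dyadic layer at each end of the range. Extend it by zero.

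On $\{U>0,\ y\le4K\delta\}$ we have $\iota\ge c$ and $V^->0$, so (16) forces $|z|\le R'$ for a constant $R'$. We estimate the cutoff term by (5), and use $y^{-D}\iota\ge1$. This gives
$$LU\ge c\,1_{U>0}-C\delta^{-D}1_{\{|z|\le R',\,y\le4K\delta\}}.$$
For small $\delta_0$, the lower bound on $V^-$ shows that $U>0$ on the set on the left of (15). Finally, $\mathbb EU(S)\le C\delta^{-D}\,\mathbb P(S<\tau)$. ∎

## 3 Finite-size chaos

The standing assumptions of Section 1.1 are in force throughout this section.

### 3.1 Exponential divergence of trials

**Theorem 1.** *For every $\eta>0$ there is $K$ with the following property for large $N$. Suppose $|d(0)|\in\mathcal I=[K\sqrt N,\,N^{3/4}/K]$. Then, with probability at least $1-\eta$,*
$$\Big|\log\frac{|d(t)|}{|d(0)|}-\frac{\lambda t}{\sqrt N}\Big|\le\frac{\eta t}{\sqrt N}+K$$
*for all $t\le N^2$ up to and including the time at which $|d|$ leaves $\mathcal I$.*

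*Proof.* Choose $p_0\in(0,1)$ such that $\Lambda(p)\le-\lambda p+\eta|p|/2$ for $p=\pm p_0$. Put $\Lambda_*=-\lambda p+\eta|p|$ and $g=h_p+\kappa P$. By (8) and the positivity of $h_p$, for small $\kappa>0$,
$$H_pg\le\Lambda_*g-\tfrac\kappa2\langle z\rangle^2P .$$
Let $V=y^{-p}g$. For large $K$, the last term absorbs the errors in (12), so $L\widetilde V\le\Lambda_*\widetilde V$ while $|d|\in\mathcal I$. Also $\widetilde V\ge\frac\kappa2y^{-p}$ and $\widetilde V(0)\le Cy(0)^{-p}$.

Apply the maximal inequality to the supermartingale $e^{-\Lambda_*s}\widetilde V$, stopped at $\vartheta$ or at the exit from $\mathcal I$. With probability at least $1-\eta/3$, at all times up to the stopping time,
$$-p\log\big(y(s)/y(0)\big)\le(-\lambda p+\eta|p|)\,s+C .$$
Combine the two signs of $p$, use (7) to discard $\vartheta$, and enlarge $K$. ∎

For $\lambda>0$ the network thus amplifies perturbations exponentially, by a total factor of order $N^{1/4}$.

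### 3.2 Lifetime and dimension

Define
$$T_N=\begin{cases}\sqrt N\log N&\text{if }\lambda<0\text{ and }\beta<0,\\[2pt] N^{\frac12+\frac D4+\frac{\beta_+}2}&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Assume $\lambda\ne0$, $\beta\ne0$ and $|d(0)|\ge N^{3/4}/R_*$.*

*(i) For every $\eta>0$ there is $C$ such that, for large $N$,*
$$\mathbb P\big(T_N/C\le\tau_N\le CT_N\big)\ge1-\eta .$$

*(ii) If $\lambda>0$, there are $c,C>0$ such that, for large $N$ and all $\delta\in[CN^{-1/4},1]$,*
$$c\,\delta^D\le\frac1{T_N}\,\mathbb E\int_0^{\tau_N\wedge N^2}1\{|d(t)|\le\delta N^{3/4}\}\,dt\le C\delta^D .$$

The quantity in (ii) is the correlation integral of the two trials. It is in this sense that $D$ is a correlation dimension of the network.

*Proof.* Put $T=\varepsilon^2T_N$. Then $T=\varepsilon^{-D-2\beta_+}$, except that $T=4\log(1/\varepsilon)$ when $\lambda$ and $\beta$ are both negative. In all cases $T\to\infty$ and $T\le\varepsilon^{-4}$.

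*Step 1: upper bound on the lifetime.* Take $S=\tau\wedge\vartheta\wedge\varepsilon^{-6}$. By (7) and Markov's inequality, it suffices to prove $M(1)\le CT$.

By (7), for a large fixed $R\ge R_0$ we have $M(1)\le1+2M(|z|,|z'|\le R)$. Lemma 2(b) then gives, for any fixed $\delta_0>0$,
$$M(1)\le C+CM(|z|\le R,\ y\le\delta_0).\tag{17}$$
If $\lambda>0$, apply (15) with $\delta=\varepsilon$, and then Lemma 3. The right side of (17) is at most $C\varepsilon^{-D-2\beta_+}$, as required.

If $\lambda<0$, choose $p\in(-1,0)$ with $\Lambda(p)<0$, and set
$$V=(1-\chi(y/\varepsilon))\,\log\big((y/\varepsilon)^{|p|}g_p\big).$$
For $4K\varepsilon\le y\le1/K$ we have $[V]\le C$ and $\mathcal L_0V\le H_pg_p/g_p\le-c\langle z\rangle^2$. Hence $L\widetilde V\le-c$ there, by Lemma 1. For $y\le4K\varepsilon$ we have $|L\widetilde V|\le C\Pi$.

Let $W=\min(\widetilde V,\,|p|\log(1/\varepsilon)-C_1)$, with $C_1$ so large that $W$ is constant on $1/(2K)\le y\le1/K$. Extend $W$ by this constant to larger $y$. Then $W\ge-1$. For small $\delta_0$, the truncation is inactive on $\{|z|\le R,\ y\le\delta_0\}$. Therefore
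$$M(|z|\le R,\ 4K\varepsilon\le y\le\delta_0)\le C\log(1/\varepsilon)+CM(\Pi;\,y\le4K\varepsilon).$$
Split the last term at $|z|=R_1$. By Lemma 3 and (7), it is at most $C_{R_1}\varepsilon^{-2\beta_+}+C(1+M(1))/R_1$. Insert this in (17), using Lemma 3 again for $y\le 4K\varepsilon$, and take $R_1$ large. We obtain $M(1)\le CT$.

*Step 2: lower bound on the lifetime.* We prove that, for $s\le T$,
$$\mathbb P(\tau\le s)\le C(1+s)/T+o(1).\tag{18}$$

If $\lambda<0$ and $\beta<0$, use $V=\log(1+1/y)$, stopped when $y\le\varepsilon$. By (5), $|LV|\le C\Pi$ before that time. Dynkin's formula and (7) give (18).

If $\lambda>0$ and $\beta<0$, then (18) follows from (14) with $\delta=\varepsilon$ and $S=s\wedge\tau\wedge\vartheta$.

Now let $\beta>0$. For later use, we allow any $y(0)>2K\varepsilon^3$. Choose a smooth $\psi>0$ with $|x\psi'|\le3\psi$, equal to $x^{\theta-\beta}$ for $x\le1$ and to a multiple of $x^{-D-\theta}$ for $x\ge2$. Set
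$$W=\Big(\chi(y/\varepsilon)\,(\varepsilon/y)^\beta\big(1-(\varepsilon^3/y)^\theta\big)+\psi(y/\varepsilon)P\Big)^\sim .$$
This function is positive for $y\ge K\varepsilon^3$ and equals $X^+$ for $y\le\varepsilon/2$. By (11), (8) and Lemma 1, there is a fixed $R$ such that, for $y\ge K\varepsilon^3$,
$$LW\le C\psi(y/\varepsilon)\,1_{\{|z|\le R,\,y\ge\varepsilon/K\}}+C\varepsilon^D\Pi .$$
Let $S$ be the minimum of $s$, $\vartheta$ and the first time that $y\le2K\varepsilon^3$. We claim that
$$M\big(\psi(y/\varepsilon);\,|z|\le R,\ y\ge\varepsilon/K\big)\le C\min(1,\varepsilon/y(0))^D+C\varepsilon^D(1+s).$$
This is trivial when $D=0$. When $D>0$, the part with $y\ge\varepsilon/\delta_0$ is bounded by (14). For the remaining part, use Lemma 2(a) with $O\subset\{y\ge\varepsilon/\delta_0\}$. Both $M(O)$ and $\mathbb EU(S)\le C\,\mathbb P(y(S)\le C\varepsilon)$ are again bounded by (14). This proves the claim.

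The trials must reach $y\le2K\varepsilon^3$ before they merge, and $W\ge c\varepsilon^{-2\beta}$ when they first do so. Dynkin's formula gives
$$\mathbb P(\tau\le s)\le C_0\,\varepsilon^{2\beta}W(0)+C\varepsilon^{2\beta}\min(1,\varepsilon/y(0))^D+C(1+s)/T+o(1),\tag{19}$$
where $C_0$ does not depend on $R_*$. When $y(0)\ge c$ we have $W(0)\le C\varepsilon^D$, and (18) follows. This proves (i).

*Step 3: upper bound on the correlation integral.* Let $\lambda>0$, and return to $S=\tau\wedge\vartheta\wedge\varepsilon^{-6}$. Steps 1 and 2 give $M(1)\asymp T$. By (7), the time after $\vartheta$ is negligible in (ii). It therefore suffices to estimate $M(y\le\delta)$ for small $\delta\ge\varepsilon$.

By (14),
$$M(|z|\le R,\ x\le y\le2x)\le Cx^DT\qquad\text{for }x\ge\varepsilon/\delta_0 .$$
By Lemma 3, $M(|z|\le R,\ y\le\varepsilon/\delta_0)\le C\varepsilon^DT$. Let $\Psi$ be a smooth positive function of $y/\delta$ with $|y\Psi'|\le3\Psi$, equal to $1$ for $y\le2\delta$ and proportional to $(\delta/y)^3$ for $y\ge3\delta$. Since $0<D<3$, summing over dyadic shells gives
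$$M(\Psi;\,|z|\le R)\le C\delta^DT .$$
To remove the restriction on $z$, use (4) for $y\le\delta$, and (5) and (8) for $y\geq\delta$. For large fixed $R$ they give
$$L(\Psi P)\le-\Psi+C\Psi1_{|z|\le R}+C\delta^3\Pi .$$
Hence $M(y\le\delta)\le M(\Psi)\le C\delta^DT$.

*Step 4: lower bound on the correlation integral.* Take $R$ as in Step 1, and let $\delta_0$ be given by Lemma 4. By Step 3, for a small fixed $\delta_1\le\delta_0$,
$$M(|z|\le R,\ \delta_1\le y\le2R)\ge cT .$$
Lemma 2(b) gives $M(|z|\le R,\ \delta'\le y\le\delta_1)\ge cT$ for some fixed $\delta'>0$. For $\varepsilon\le\delta\le\delta'\delta_0$, the left side of (15) is therefore at least $cT$.

On the right side of (15), we have $\delta^{-D}\mathbb P(S<\tau)\le C\varepsilon^{-2}\varepsilon^6T=o(T)$. Thus $M(y\le4K\delta)\ge c\delta^DT$. Larger values of $\delta$ follow by monotonicity. ∎

### 3.3 The effect of a single spike

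**Theorem 3.** *Assume $\lambda\ne0$ and $|d(0)|=1$.*

*(i) If $\beta<0$, the perturbation disappears in bounded time: the laws of $\tau_N$ are asymptotically tight.*

*(ii) If $\beta>0$, there is $c>0$ such that $\mathbb P(\tau_N\ge cT_N)\ge c$ for large $N$.*

*(iii) If $\beta>0$ and $\lambda>0$, then for each $\eta>0$ there is $c>0$ such that, for large $N$,*
$$\mathbb P\Big(|d(t)|\ge cN^{3/4}\text{ for some }t\le\frac{1+\eta}{4\lambda}\sqrt N\log N\Big)\ge c .$$

*Proof.* (i) Fix $j>j_0$ and $R$. Stop at $1\wedge\tau\wedge\vartheta$, or earlier if $|d|=j$ or $|z|>R$. By (10), the function $W=\varepsilon^{-2\theta}X\,1_{|d|>j_0}$ satisfies
$$LW\le C_R\,\varepsilon^{-2}1_{|d|=j_0},$$
and $W\ge cj^\theta$ when $|d|=j$. Lemma 3 gives $\mathbb EW(S)\le C_R$ and $\mathbb ES\le C_j\varepsilon^2$. With (7), we obtain
$$\limsup_N\mathbb P(\tau_N>t)\le C/R+C_Rj^{-\theta}+C_j/t .$$
Now choose $R$, $j$ and $t$ large, in this order.

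(ii) We first show that any fixed level $|d|=j$ is reached with probability bounded below. Put $x=(d_1/\gamma_1,d_2/\gamma_2)$. For bounded $d$, the solitary transition $k$ has rate $|\nabla r_k(\nu^*)x|+o(1)$ in the original time. When this limit is nonzero, the transition moves $x$ by $\operatorname{sign}(\nabla r_k(\nu^*)x)\,v_k$.

The limiting mean velocity is $Jx$, which conserves $|\ell x|^2$. The limiting drift of $|\ell x|^2$ is therefore
$$\sum_k|\nabla r_k(\nu^*)x|\,|\xi_k|^2,$$
which is positive for $x\ne0$. So from each $x\ne0$ some jump of positive limiting rate increases $|\ell x|$. A sequence of such jumps leaves every bounded set, and the total solitary rate is bounded along the way. Thus $|d|$ reaches $j$ by time $t=1$ with probability at least $c_j>0$. By (7), at the cost of halving $c_j$, we may also require $|z|\le R$ at that moment, for a fixed $R$.

Restart the process there. By (11), $\varepsilon^{2\beta}W(0)\le Cj^{-\beta}$ in (19) for large $N$, with $C$ independent of $R$. Hence
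$$\mathbb P(\tau\le s)\le Cj^{-\beta}+C_R\,s/T+o(1).$$
Take $j$ large, and then $s=cT$ with $c$ small.

(iii) Restart again from $|d|=j$ and $|z|\le R$. By (7), choose $R_1$ such that $|z|\le R_1$ during one unit of slow time with probability at least $7/8$. Since $\Gamma(-1)>0$, equation (9) shows that, for small $\kappa_1$,
$$L\widetilde{(y/\varepsilon)}\ge\tfrac12\Gamma(-1)\quad\text{on }\{|z|\le R_1,\ 2K\varepsilon^3\le y\le\kappa_1\varepsilon\}.$$
The mean exit time from this set is therefore at most $C\kappa_1$, which we make smaller than $1/8$. The supermartingale $X^+$ bounds the probability of leaving through the lower end by $Cj^{-\beta}\le1/8$. So, with probability at least $1/2$, the pair enters $\mathcal K=\{|z|\le R_1,\ \kappa_1\varepsilon\le y\le2\kappa_1\varepsilon\}$ within one unit of slow time.

Now take $U$ and $O$ from Lemma 2(a), with $\kappa$ large. The process $e^{-s}U$ is a bounded submartingale until it hits $O$ or leaves $\mathcal D$. Starting from $\mathcal K$, this gives
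$$1\le C\big(\mathbb P(O\text{ is hit by time }s_0)+e^{-s_0}+o(1)\big).$$
Thus $O$ is reached in bounded slow time with probability bounded below.

Finally, apply Theorem 1 from $O$, with a small tolerance $\eta'<\min(\lambda,\frac12)$. If $\kappa$ is large enough, its lower bound excludes an exit through the lower end of $\mathcal I$. It forces an exit through the upper end within slow time $(\frac14\log N+C)/(\lambda-\eta')$. Taking $\eta'$ small proves (iii). ∎

## 4 An excitatory–inhibitory network

We now show that the chaotic regimes occur in a standard model. Take $f_1=f_2=f$ with $f(x)=1/(1+e^{-x})$, and $\alpha_1=\alpha_2=1$. For $r>0$, let
$$w=\begin{pmatrix}8&-4\sqrt{2/r}\\4\sqrt{2r}&0\end{pmatrix},\qquad I_i=I_i^*=-\tfrac12(w_{i1}+w_{i2}).$$

**Theorem 4.** *These networks have a supercritical Hopf point at $\nu^*=(\frac12,\frac12)$, with $\mu=0$ and $b/a=r$. Moreover:*

*(i) $\beta$ has the sign of $\gamma_1/\gamma_2-\sqrt r$.*

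*(ii) The sign of $\lambda$ and the value of $D$ depend only on $r$. We have $\lambda<0$ for $r<\sqrt3$, and $\lambda>0$ for all large $r$.*

*(iii) Every number in $(0,2)$ is the value of $D$ for some $r\ge\sqrt3$.*

*In particular, with populations of equal size, every power $N^\varrho$ with $\frac12<\varrho<1$ occurs as the lifetime $T_N$.*

*Proof.* Since $f(x)=\frac12+\frac x4-\frac{x^3}{48}+O(x^5)$, the Jacobian is $J=w/4-\mathrm{Id}$. Its trace is $0$ and its determinant is $1$. We may take
$$q=\big(1,\ (1-\mathrm i)\sqrt{r/2}\big)^{T},\qquad\ell=\big(\tfrac{1-\mathrm i}2,\ \tfrac{\mathrm i}{\sqrt{2r}}\big).$$
Then $wq=4(1+\mathrm i)q$, and $(1+\mathrm i)\ell_jq_j$ equals $1$ for $j=1$ and $\mathrm i$ for $j=2$. There are no quadratic terms, so the normal form coefficient is the resonant cubic coefficient:
$$a+\mathrm ib=\frac3{48}\sum_j\ell_j\,|(wq)_j|^2\,(wq)_j=8(1+\mathrm ir).$$

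For the two activations, $\varpi_k$ equals $1$ and $\mathrm i$. For the two inactivations, $\cos^2\phi_k=\frac12$. The numerator in (3) is therefore
$$\frac1{\sqrt{2r}\,\gamma_2}-\frac1{\sqrt2\,\gamma_1},$$
which proves (i).

Since $\mu=0$, a rescaling of space and time reduces $(a,b,\sigma)$ to $(1,r,1)$ and multiplies $\Lambda$ by a positive constant. Convexity gives $\Lambda(p)\ge-\lambda p$. Statement (ii) now follows from Proposition 1(iii) and (iv).

Fix $p\in(0,2)$. For $r<\sqrt3$ we have $\Lambda(p)\ge-\lambda p>0$. For large $r$ we have $\Lambda(p)<0$, by convexity, because $\Lambda(0)$ and $\Lambda(2)$ are fixed while $\Lambda(1)\to-\infty$. By continuity, $\Lambda(p)=0$ for some $r\ge\sqrt3$. For this $r$, the convex analytic function $\Lambda$ vanishes at $0$ and $p$ but not at $2$. It is therefore strictly convex, so $\lambda>0$ and $D=p$.

With equal population sizes, (i) gives $\beta<0$ for this $r$. Hence $T_N=N^{1/2+p/4}$. ∎

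## 5 Discussion

In the sense of sensitivity across trials, the question raised in [23] has a positive answer. Near a supercritical Hopf point with strong shear, the Markovian network is chaotic, with a correlation dimension below two. This requires no disorder in the connections and no chaos in the mean-field limit. It is a finite-size effect, since its rate is $\lambda/\sqrt N$, but its lifetime exceeds the Lyapunov time by a power of $N$.

The two contributions to the lifetime have different origins. The factor $N^{D/4}$ is the cost of bringing two chaotic trials within $\sqrt N$ neurons of each other. The factor $N^{\beta_+/2}$ is the cost of removing the remaining difference. The second factor is present even when $\lambda<0$: a network with $\beta>0$ can then retain the trace of one spike for a time of order $N^{(1+\beta)/2}$, although its Lyapunov exponent is negative.

Our results do not show that the particular chaotic attractor of the truncated moment equations is realized by the chain. They concern the thinning representation of the noise, on which formula (3) depends. Theorems 2 and 3 leave out the borderline cases $\lambda=0$ and $\beta=0$. Networks with more than two populations, and other bifurcations, remain to be studied.

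## Appendix A. Averaging: proof of Lemma 1

In slow time, transition $k$ has rate $Q_k(z)=\varepsilon^{-6}r_k(\nu)$ and moves $z$ by
$$j_k(z)=\varepsilon^{-1}\big(\Phi(\nu+v_k/N)-\Phi(\nu)\big).$$
Put $R=\varepsilon^{-1/10}$ and $l_k(u)=2\operatorname{Re}\big((\nabla r_k(\nu^*)q)\,u\big)$. On the disc $|z|\le R$,
$$Q_k=\varepsilon^{-6}\big(r_k(\nu^*)+O(\varepsilon R)\big),\qquad\partial_zQ_k=\varepsilon^{-5}\big(l_k+O(\varepsilon R)\big),$$
$$j_k=\varepsilon^3\big(\xi_k+O(\varepsilon R)\big),\qquad\partial_zj_k=O(\varepsilon^4).$$
The second-order Taylor term of $\Phi$ contributes $O(\varepsilon)$ to the drift. By (2), we therefore have, in the $C^1$ norm,
$$\sum_kQ_kj_k=\mathrm i\omega_\varepsilon z+F(z)+O(\varepsilon R^4),\qquad\omega_\varepsilon=\omega_I/\varepsilon^2 .$$
The rotation does not affect $\langle z\rangle^m$, and $\sum_kQ_k|j_k|^2\le C$. This proves (4).

For the pair, the drift of $u$ is the difference of the two individual drifts. The two kinds of jumps are as follows.

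- A common jump has rate $O(\varepsilon^{-6})$ and changes $u$ by $O(\varepsilon^4y)$.
- A solitary jump has rate $\varepsilon^{-5}\big(|l_k(u)|+O(\varepsilon Ry)\big)$ and changes $u$ by $\pm\varepsilon^3\big(\xi_k+O(\varepsilon R)\big)$.

Write $e=u/y$. Per unit time, the scaled increments $(\Delta z,\Delta u/y)$ have the following moments:
$$\begin{aligned}
zz:&\quad\textstyle\sum_kr_k(\nu^*)\,\xi_k\otimes\xi_k+O(\varepsilon R),\\
zu:&\quad O(\varepsilon),\\
uu:&\quad\textstyle\frac\varepsilon y\big(\sum_k|l_k(e)|\,\xi_k\otimes\xi_k+O(\varepsilon R)\big)+O(\varepsilon^2),\\
\text{third order}:&\quad O(\varepsilon^3+\varepsilon^4/y^2).
\end{aligned}$$
For $y\ge K_0\varepsilon^3$, all jumps stay in the neighborhood defining $[V]$.

Let $\Theta$ be the generator of simultaneous rotations of $(z,u)$. Since $\Theta V=0$, Taylor's formula gives
$$LV=\big(\mathcal L-\tfrac{\sigma^2}2\Delta_z\big)V+\frac12\sum_kr_k(\nu^*)\,\partial_z^2V[\xi_k,\xi_k]+\frac\varepsilon{2y}\sum_k|l_k(e)|\,y^2\partial_u^2V[\xi_k,\xi_k]+\mathrm{Err},$$
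where $\mathrm{Err}$ is bounded by the right side of (6). This proves (5).

Expand each $\xi_k$ in the frame $(e,\mathrm ie)$. The two second-order sums then take the form $\sum_\alpha a_\alpha(\arg u)\,V_\alpha$. The $a_\alpha$ are fixed periodic Lipschitz functions. The $V_\alpha$ are the components of $\partial_z^2V$ and of $\varepsilon y\,\partial_u^2V$ in this frame, and they are invariant.

Let $\bar a_\alpha$ be the mean of $a_\alpha$, and let $b_\alpha$ be a periodic primitive of $a_\alpha-\bar a_\alpha$. Define
$$\widetilde V=V-\omega_\varepsilon^{-1}\sum_\alpha b_\alpha(\arg u)\,V_\alpha .$$
The correction is of class $C^{1,1}$. It is bounded by $C\varepsilon^2(1+\varepsilon/y)[V]$, together with its scaled derivatives of order at most two.

Applying $\omega_\varepsilon\Theta$ to the correction replaces each $a_\alpha$ by $\bar a_\alpha$. By Taylor's formula with a second-order remainder, the rest of $L$ applied to the correction is at most
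$$C\,(R^3+\varepsilon/y)\,\varepsilon^2(1+\varepsilon/y)[V],$$
which is within the error in (6). The averaged $z$-term is $\frac{\sigma^2}2\Delta_zV$. The averaged $u$-term defines $\frac\varepsilon y\mathcal BV$. This proves (6).

It remains to compute $\mathcal B$. The mean of $|\cos x|\cos^2(x-\phi)$ over a period is $\frac2{3\pi}(1+\cos^2\phi)$. The averaged radial and tangential variances are therefore
$$A=\frac4{3\pi}\sum_k|\varpi_k||\xi_k|\,(1+\cos^2\phi_k),\qquad A_\perp=\frac4{3\pi}\sum_k|\varpi_k||\xi_k|\,(2-\cos^2\phi_k).$$
Thus $A_\perp=(1+\beta)A$. No component of $q$ or $\ell$ vanishes, because $J$ has no real eigenvalue. The inactivations therefore make $A$ positive. On functions of $(|z|,y)$ we obtain $\mathcal B=\frac12(Ay^2\partial_y^2+A_\perp y\partial_y)$. ∎

## Appendix B. The principal eigenvalue: proof of Proposition 1

Results of the type (i) and (ii) are developed in general in [3]. Statement (iv), and the positivity of $\lambda$ for large shear, can be found in [2]. We give a direct proof because we need growth bounds and information on $\Lambda(1)$ and $\Lambda(2)$.

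In polar coordinates $\zeta=\rho e^{\mathrm i\varphi}$, a direct computation gives
$$H_p=H^s+\Omega\,\partial_\varphi+\tfrac p2(\partial_\varphi\Omega)+p(2a\rho^2-\mu),$$
where
$$H^s=\tfrac{\sigma^2}2\Delta+(\mu\rho-a\rho^3)\partial_\rho,\qquad\Omega=\rho^2\big(2b\cos^2\varphi+a\sin2\varphi\big).$$
The operator $H^s$ is symmetric for the probability measure $\mathsf m$ with density proportional to $e^{-2E}$, where $2\sigma^2E=\frac a2\rho^4-\mu\rho^2$. Integration by parts gives
$$\int|\nabla h|^2\,d\mathsf m\ge\int\big(|\nabla E|^2-\Delta E\big)|h|^2\,d\mathsf m\ge\int(c\rho^6-C)|h|^2\,d\mathsf m.\tag{20}$$
In particular, $H^1(\mathsf m)$ embeds compactly in $L^2(\mathsf m)$.

Since $|\Omega\,\partial_\varphi h|\le C\rho^3|\nabla h|$, the form of $-H_p$ is bounded on $H^1(\mathsf m)$. Its real part is
$$\frac{\sigma^2}2\int|\nabla h|^2\,d\mathsf m-\int\Big(\frac{p-1}2\,\partial_\varphi\Omega+p(2a\rho^2-\mu)\Big)|h|^2\,d\mathsf m,\tag{21}$$
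which by (20) is coercive after a shift. The form is real and local on a connected space. It therefore generates a compact analytic semigroup that is positive and irreducible [20, Ch. 2].

A compact, positive, irreducible operator has positive spectral radius [11]. By the Krein–Rutman theorem, this radius is an algebraically simple eigenvalue, with strictly positive eigenfunctions for the operator and its adjoint. Applied to the semigroup, this defines the dominant eigenvalue $\Lambda(p)$ and the eigenfunction $h_p$, which is smooth by ellipticity. The forms depend analytically on $p$ and $b$, hence so does this simple dominant eigenvalue [15, Ch. VII].

Pairing with the adjoint eigenfunction gives a comparison principle. Let $g>0$ be smooth, with polynomial growth of $g$ and its derivatives. If $H_pg\le\kappa g$, then $\Lambda(p)\le\kappa$. The inequality is strict unless $H_pg=\kappa g$.

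*(i)* For large $j$ and $\rho_0$,
$$(H_p-\Lambda(p))\langle\zeta\rangle^j\le0\le(H_p-\Lambda(p))\langle\zeta\rangle^{-j}\qquad(\rho\ge\rho_0).$$
By (20) and (21), the form of $\Lambda(p)-H_p$ is positive definite on functions vanishing for $\rho\le\rho_0$. Choose $c$ and $C$ so that $c\langle\zeta\rangle^{-j}\le h_p\le C\langle\zeta\rangle^j$ on this disc. Testing with $(h_p-C\langle\zeta\rangle^j)_+$ and $(c\langle\zeta\rangle^{-j}-h_p)_+$ shows that both bounds hold everywhere. Interior Schauder estimates on balls of radius $\langle\zeta\rangle^{-3}$ then bound the derivatives.

*(ii)* Clearly $\Lambda(0)=0$. For $x\in[0,1]$, the function $g=h_p^xh_{p'}^{1-x}$ satisfies
$$H_{xp+(1-x)p'}\,g\le\big(x\Lambda(p)+(1-x)\Lambda(p')\big)g .$$
The comparison principle gives convexity.

For the linearized process, $e^{-\Lambda(p)s}|u_s|^{-p}h_p(\zeta_s)$ is a positive local martingale, so it is almost surely bounded. The moments of $Z_s$ are bounded, so $\log\langle Z_s\rangle=o(s)$ along the integers. By (i), along the integers,
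$$\limsup_{s\to\infty}\Big(-\frac ps\log|u_s|\Big)\le\Lambda(p).$$
Divide by $|p|$ and let $p\to0$ from both sides. Every fixed tangent vector then has growth rate $-\Lambda'(0)$ almost surely. Hence $\lambda=-\Lambda'(0)$.

*(iii)* For $p=2$, the terms containing $\Omega$ combine into $\partial_\varphi(\Omega h)$. The angular mean of $h_2$ is therefore a positive eigenfunction of the self-adjoint operator $H^s+4a\rho^2-2\mu$, which does not involve $b$. Thus $\Lambda(2)$ is the top eigenvalue of this operator. The test function $1$ gives
$$\Lambda(2)\ge\int(4a\rho^2-2\mu)\,d\mathsf m=\frac2{\sigma^2}\int(\mu\rho-a\rho^3)^2\,d\mathsf m>0 .$$

For $p=1$ we use a large-drift compactness argument in the spirit of [5]. Suppose that $\Lambda(1)$ stays bounded below along a sequence $b\to\infty$, and normalize $h_1$ in $L^2(\mathsf m)$. For $p=1$ the expression (21) does not involve $b$, and it equals $-\Lambda(1)$ at $h=h_1$. By (20), both $\Lambda(1)$ and $\|h_1\|_{H^1(\mathsf m)}$ are bounded.

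A subsequence of the $h_1$ therefore converges, weakly in $H^1(\mathsf m)$ and strongly in $L^2(\mathsf m)$, to some $h$ of norm one. Divide the eigenvalue equation by $b$ and pass to the limit:
$$\cos^2\varphi\;\partial_\varphi h+\tfrac12(\partial_\varphi\cos^2\varphi)\,h=0 .$$
So $h^2\cos^2\varphi$ is constant on almost every circle. Since $h^2$ is integrable, these constants vanish, and $h=0$. This contradiction proves $\Lambda(1)\to-\infty$.

*(iv)* In this case $\operatorname{Re}G\le(\sqrt{a^2+b^2}-2a)\rho^2<0$ for $\rho>0$. The comparison principle with $g=1$ gives $\Lambda(-1)<0$. By convexity, $\lambda\le\Lambda(-1)<0$. ∎
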